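# Few Reviews Suffice: Adaptive Management without a Predefined Set of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal adaptive management policy may change its decision rule after every observation, and it is usually computed for a short list of candidate models. We show that occasional reviews lose almost nothing, with no list at all. We assume only a finite, fully observed system whose unknown dynamics do not change. Any policy with horizon $H$ can be imitated by one that follows $\mathrm{poly}(D,1/\varepsilon,\log\log H)\cdot\log H$ deterministic state-to-action rules in succession, where $D$ is the number of state–action pairs. The same imitation works in every model, including models with irreversible transitions. Under a suitable coupling, with probability $1-\varepsilon$ it halts in the same state, uses every pair equally often up to a factor $1\pm\varepsilon$, and reconstructs the original policy's entire trajectory. The polynomial has high degree, but the dependence on $H$ is tight up to $\log\log H$ factors. As a consequence, for finite model lists and for Dirichlet priors, normalized optimal values can be approximated to inverse-polynomial precision in polynomial space, even when the horizon, discount factor and probabilities are written in binary.

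## Introduction

Managers of threatened species must act while they are still learning how populations respond. Chadès et al. (2012) formalized this task as a hidden model MDP (hmMDP), in which the state is observed and the dynamics belong to a known finite list. Their discussion raises two difficulties. Management rules must be simple enough to implement, and the true dynamics may be missing from the list. They leave the second as an unsolved challenge.

The two difficulties pull in opposite directions, since with more possible models there is more to learn and more reason to revise decisions. Later work has treated them separately. Pascal et al. (2021) construct model sets for two-state systems without expert input. Williams and Johnson (2017) compare annual and biennial decision making.

The closest theory concerns reinforcement learning with few policy switches. Particular algorithms attain regret of order $\sqrt H$, up to logarithms, with logarithmically many switches or fewer. They require a communicating system (Jaksch, Ortner, and Auer 2010) or repeated resets (Bai et al. 2019; Qiao et al. 2022), and neither is available when a population can go extinct. They also bound regret rather than reproduce the performance of a given policy. For bandits, an arbitrary policy can be reproduced by storing observations and replaying them later, as Joulani, György, and Szepesvári (2013) do for delayed feedback. In an MDP, collecting observations in advance moves the system, perhaps irreversibly.

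In this paper we prove that every policy can be imitated with few reviews, simultaneously in all finite MDPs on the given states and actions (Theorem 1). We give a lower bound that nearly matches the dependence on the horizon. We then show that, for approximation to inverse-polynomial precision, the PSPACE upper bound of Chadès et al. extends to exponentially long horizons and to a continuum of models (Theorem 2).

### Case Study

The Gouldian finch problem of Chadès et al. has two states, Low and High, and four actions. A plan in our sense might read: "control cats in state Low, manage fire and grazing in state High, and hold a review after a fall from High to Low or after ten uses of either action." Our result concerns sequences of such plans, and it holds whether or not any expert's model is correct. It is asymptotic, and its constants are too large to set an actual review schedule.

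The next section gives background on hmMDPs. We then define plans, state the main theorem and derive its consequences. The following two sections present the construction and its analysis.

## hmMDPs

We use the following elements:

- $X$ and $A$ are finite sets of states and actions, and $x_0$ is the initial state.
- A *pair* is an element $u=(x,a)$ of $X\times A$, and $D=|X||A|$. A *transition* is a pair followed by an outcome, $e=(u,x')$.
- A *model* $p$ gives a distribution $p_u$ on $X$ for each pair. We write $p_e=p_u(x')$.
- A *policy* $\pi$ chooses actions, possibly at random, from the history of states and actions.
- For a history $h$, $N_u$ and $N_e$ count the occurrences of $u$ and $e$. The empirical model is $\hat p_e=N_e/N_u$ when $N_u\ge1$.
- Rewards $r(u)\in[0,1]$ may depend on the model and are not observed. The *value* of a policy is $\frac1H E\sum_{t<H}r(u_t)$ for a finite horizon, and $(1-\gamma)E\sum_t\gamma^tr(u_t)$ under discounting.

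An hmMDP adds a prior on a finite list of models. Bayesian reinforcement learning commonly uses independent Dirichlet priors on the $p_u$ instead (Poupart et al. 2006). Our main theorem needs neither.

## From Policies to Plans

### Definition of a Plan

**Definition 1.** A *plan* consists of:

- a *rule* $f:X\to A\cup\{\text{stop}\}$;
- a set of *alarm* transitions;
- a positive integer *quota* for each pair.

The manager applies $f$ until it prescribes stop, an alarm transition occurs, or some pair has used up its quota. A review then takes place.

A *$K$-plan policy* executes at most $K$ plans in succession. Each is chosen from the past history, possibly at random. The policy then halts and outputs a *report*.

### Number of Plans

**Theorem 1.** *Let $H\ge3$ and $0<\varepsilon<1$. For every policy $\pi$ there is a $K$-plan policy $\pi'$, with quotas at most $H$ and*
$$K=O\big((D+1/\varepsilon+\ln\ln H)^{45}\,\ln H\big),$$
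*that has the following property. In every model $p$, the run of $\pi'$ can be coupled with an $H$-step run $h$ of $\pi$ so that, with probability at least $1-\varepsilon$:*

1. *the report of $\pi'$ is $h$;*
2. *$\pi'$ halts in the last state of $h$;*
3. *$\pi'$ uses each pair $u$ between $(1-\varepsilon)N_u$ and $(1+\varepsilon)N_u$ times.*

The policy $\pi'$ does not depend on $p$. By the first conclusion, any inference from the data of $\pi$ can be drawn from the report instead. By the second, extinction probabilities are preserved within $\varepsilon$. By the third, every nonnegative additive cost, including elapsed time, is preserved within a factor $1\pm\varepsilon$ on the same event.

**Corollary 1.** *For every policy there is a $K$-plan policy which, continued by a fixed rule after it halts, has the same value up to $3\varepsilon$ in every model and for all rewards in $[0,1]$. Under discounting, $K$ is as in Theorem 1 with $H=\max\{3,\lceil\ln(1/\varepsilon)/(1-\gamma)\rceil\}$.*

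*Proof.* For a finite horizon, the failure event, the error in the counts, and cutting or extending the run to $H$ steps each cost at most $\varepsilon$.

For discounting, add absorbing states $\top$ and $\bot$. Each use of $u$ leads to $\top$ with probability $(1-\gamma)r(u)$, leads to $\bot$ with probability $(1-\gamma)(1-r(u))$, and otherwise follows $p$. A policy for this system restricts to one for the original system, whose value is the probability of reaching $\top$. Absorption occurs by time $H$ with probability at least $1-\varepsilon$. Now apply conclusion 2. □

Such policies are therefore near-optimal for every prior, and for the worst case over every set of models.

**Proposition 1.** *Let $|X|,|A|\ge3$ and $H\ge1100D$. For some policy $\pi$, conclusion 2 of Theorem 1 with $\varepsilon=1/4$ requires $K=\Omega(D\log(H/D))$.*

*Proof.* Take absorbing states $\top,\bot$ and arrange the other states in a line. The action *next* advances along the line and stays put at its end. Group the other actions into couples $(a_j,b_j)$, leaving at most one over.

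Models are indexed by $(i,j,s)$, where $i$ is on the line and $1\le s\le S=\lfloor\log_{100}(H/11D)\rfloor$. Actions other than *next* leave the state unchanged, with one exception. In state $i$, the actions $a_j$ and $b_j$ cause absorption with probability $100^{-s}$. Absorption is in $\top$ if the action is *correct* and in $\bot$ otherwise. The correct action is $a_j$ for even $s$ and $b_j$ for odd $s$. There are $m=\Omega(DS)$ models.

Let $\pi$ go through all $(i,j,s)$ in lexicographic order, using the correct action $10\cdot100^s$ times, and play *next* afterwards. This schedule takes at most $H$ steps. It reaches $\top$ with probability at least $1-10/99-e^{-10}>0.89$ in every model.

Fix the random choices of a $K$-plan policy. Until absorption its trajectory is deterministic and the same in all models. Each plan uses at most one pair whose action is not *next*. Number the uses of couple $j$ in state $i$ consecutively, and put $F_s(t)=1-(1-100^{-s})^t$. A plan making uses $t+1,\dots,t'$ contributes
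$$\pm\sum_s(-1)^s\big(F_s(t')-F_s(t)\big)\le2$$
to the sum over models of $P(\top)-P(\bot)$. The inequality holds because $F_s(t)\in[0,1]$ is monotone in $s$. Hence $\sum P(\top)\le m/2+K$, also after averaging over the random choices. Conclusion 2 requires this sum to be at least $0.64m$. □

Fixed dynamics are essential. Suppose there is one visible state, and a hidden variable alternates at every step and determines which of two actions is rewarded. An alternating policy earns $H$, whereas $K$ rules earn at most $(H+K)/2$.

### Complexity of hmMDPs

Backward induction uses space that grows with the horizon, so it gives membership in PSPACE only for polynomial horizons. Theorem 1 lets us do induction over plans instead.

We also treat *parity* objectives, where states have priorities and the highest priority seen infinitely often must be even. These include reaching a target and never going extinct. For finite lists, Bordais and Raskin (2026) approximate parity values in PSPACE when probabilities are written in unary, and in EXPSPACE otherwise. They allow $\varepsilon$ in binary. We lower the second bound when $1/\varepsilon$ is written in unary. For general POMDPs this approximation problem is undecidable (Madani, Hanks, and Condon 2003).

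**Theorem 2.** *Let $1/\varepsilon$ be given in unary and all other numbers, which are rational, in binary. The optimal expected value can be approximated within $\varepsilon$ in polynomial space for:*

- *finite-horizon and discounted problems, with a prior on a finite list or independent Dirichlet priors with known rewards;*
- *parity objectives, with a prior on a finite list.*

*For finite lists, each of these problems is PSPACE-hard.*

Hardness is a routine consequence of known results. For parity we first need a horizon bound, which follows the approach of Bordais and Raskin.

**Lemma 1.** *For a finite list and a parity objective, some $\varepsilon$-optimal policy follows a single rule from time $H=2^{\mathrm{poly}}$ on. The rule may depend on the first $H$ steps.*

*Proof.* Let there be $k$ models and put $\alpha=\varepsilon/3k$. Maintain weights $w_i=\text{prior}\times\text{likelihood}$, with sum $|w|$. Let $V(x,w)$ be the supremum over policies of $\sum_iw_iP_i(\text{win})$.

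The policy works in phases. A phase begins by setting to zero every $w_i<\alpha|w|$. If $w=0$, follow any rule forever. Call a pair *informative* if two models of positive weight disagree on it. Consider the ordinary parity MDP in which uninformative pairs keep their common dynamics, and an informative pair $u$ wins at once with probability $\sum_{x'}V\big(x',(w_ip_{i,u}(x'))_i\big)/|w|$ and otherwise loses. Its value is at least $V(x,w)/|w|$. It has an optimal deterministic stationary rule (Chatterjee, Jurdziński, and Henzinger 2004). Follow this rule until an informative pair is used, which ends the phase.

Let $m_j$ be the sum of $|w|$ over the histories that complete phase $j$. Each model is dropped at most once along a history, so the total dropped weight is at most $k\alpha$. Unrolling $M$ phases gives
$$V^*\le P(\text{win with fewer than $M$ completed phases})+m_M+k\alpha.$$

The sum over histories of $\sum_{i<j}\sqrt{w_iw_j}$ starts at most $k$ and never increases. An informative step lowers it by at least $\alpha\beta|w|$. Here $\beta\ge2^{-\mathrm{poly}}$ is the least positive value of $1-\sum_{x'}\sqrt{p_{i,u}(x')p_{j,u}(x')}$. Since $m_j$ is nonincreasing, $m_M\le k/(\alpha\beta M)\le\varepsilon/3$ for some $M=2^{\mathrm{poly}}$.

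In each model a phase is a finite Markov chain whose positive probabilities are at least $2^{-\mathrm{poly}}$. For some $t=2^{\mathrm{poly}}$, the probability that it lasts more than $t$ steps and still ends is thus at most $\varepsilon/3M$. Freeze the rule at time $H=Mt$. □

*Proof of Theorem 2.* Take $H$ from the input, from Corollary 1 or from Lemma 1. Under discounting, work in the system with $\top$ and $\bot$. In all cases $K$ is polynomial in the input size.

For a vector $N$ of transition counts write $p^N=\prod_ep_e^{N_e}$, and let $\mu$ be the prior. Define the weighted payoff $U_0(x,N)$ for halting as follows:

- finite horizon: $\int p^N\sum_ur(u)N_u/H\,d\mu$ if $\sum_uN_u\le(1+\varepsilon)H$, and $0$ otherwise;
- discounting: $\int p^Nd\mu$ if $x=\top$, and $0$ otherwise;
- parity: $\max_f\int p^NP_p^f(\text{win from }x)\,d\mu$, over rules $f:X\to A$.

Over plans with quotas at most $H$, set
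$$U_j(x,N)=\max\Big\{U_0(x,N),\ \max_{\text{plan}}\sum_{z,N'}c(\text{plan},x,z,N')\,U_{j-1}(z,N+N')\Big\}.$$
Here $c$ counts the state sequences along which the plan runs from $x$ and ends in $z$ with counts $N'$.

Then $U_K(x_0,0)$ is the best expected payoff of a $K$-plan policy with such quotas. It is at least $V^*-2\varepsilon$ by Theorem 1. For parity this uses the report to select the final rule of Lemma 1, and the fact that a finite prefix does not affect winning. It is at most $V^*+\varepsilon$ by the definition of $U_0$. Rescaling $\varepsilon$ gives the required precision.

Counts never exceed $KDH$, so each table $U_j$ has $2^{\mathrm{poly}}$ rational entries of $2^{\mathrm{poly}}$ bits. The numbers $c$ are entries of powers of $0/1$ matrices indexed by states and counts. The integrals are finite sums, or ratios of rising factorials for Dirichlet priors. Iterated sums and products, matrix powers and comparisons are computable in space polylogarithmic in their input length (Borodin, Cook, and Pippenger 1983). Each table is therefore computable from the previous one in polynomial space. Composing these $K$ computations, with bits recomputed on demand, takes polynomial space.

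For hardness, consider a CNF formula whose variables are set in order, some by a player and the others by fair coins. It is PSPACE-hard to approximate the optimal expected fraction of satisfied clauses within some constant factor (Condon et al. 1997). This fraction is at least $1/2$, so additive approximation is hard too. Take one model per clause, with a uniform prior. Let the state record the last variable and its value, and let each model move to $\top$ once its clause is satisfied. Policies correspond to the player's strategies, and $P(\top)$ is the expected fraction satisfied. Reward $1$ in $\top$, with $H$ large or $\gamma$ near $1$, gives the other objectives. □

## Solution Method

We now construct $\pi'$. By drawing the random choices of $\pi$ in advance, we may assume that $\pi$ is deterministic.

The manager maintains a *virtual history* $h$ of $\pi$ that ends in the real current state. She executes a plan that uses each pair about as often as the next stretch of $\pi$ would. She then mixes the observed outcomes with a reserve of other outcomes and deals them to $\pi$. The order is chosen so that $\pi$ ends at or near the real state. A short correction closes any gap.

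For a large absolute constant $C_0$, put
$$B=\lceil C_0(D+1/\varepsilon+\ln\ln H)\rceil,\qquad \theta=B^{-8},\quad\eta=B^{-9},\quad\delta=B^{-43},\quad\zeta=e^{-2B}.$$
Let $J=4\lceil8B^{45}\ln H\rceil$, and note that $J\le e^B$. All $O(\cdot)$ constants below are absolute and independent of $C_0$.

### Matching Plans

Fix $h$, with last state $x$. A pair is *familiar* if $N_u\ge1/\delta$. A transition is *rare* if $N_e<B^{30}$. For familiar $u$ put
$$m_u=\delta N_u,\qquad\ell_u=\lceil6Bm_u\rceil,\qquad L_u=\lceil2\eta N_u\rceil.$$
The *random quotas* are $\min(G_u,\ell_u)$, where the $G_u$ are independent geometric variables on $\{1,2,\dots\}$ with means $m_u$. Quotas of unused pairs are set to $1$.

The *virtual segment* continues $\pi$ from $h$ with random quotas. It ends when a quota is used up, a rare transition occurs, the total length reaches $H$, or $\pi$ asks for an unfamiliar pair. Let $\Delta'_u$ and $\Delta'_e$ be its counts.

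**Lemma 2.** *There is a random plan, called the matching plan, whose law depends only on $h$. It uses only familiar pairs, has random quotas, and has the rare transitions as alarms. Started at $x$, its counts $\Delta_u$ satisfy $|E_{\hat p}\Delta_u-E_{\hat p}\Delta'_u|\le\zeta m_u$.*

*Proof.* First use the uncapped quotas $G_u$. The virtual segment is then a policy in an MDP with dynamics $\hat p$ and a stop action. This MDP terminates after a rare transition, and otherwise with probability $1/m_u$ after each use of $u$. For every reward vector it has an optimal deterministic stationary rule. By separation, the expected counts of any policy are a convex combination of those of such rules (see Altman 1999). Draw the rule from this combination.

Capping the quotas lowers each of the two expectations by at most
$$E[G_u;\ G_v>\ell_v\text{ for some }v]\le\sqrt{2m_u^2\cdot De^{-6B}}\le\zeta m_u.\qquad□$$

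### Return Plans

Give each transition the length $\mathrm{len}(e)=1/(N_e+1)$ if $N_e<1/\zeta$, and $0$ otherwise. Regard all transitions, including unseen ones, as undirected edges. Let $d$ be the shortest-path pseudometric on $X$. Thus $d\le1$.

For a target $z$, consider the following problem under $\hat p$. Until $z$ is reached, one may use a pair with $N_u\ge1$ at cost $1/N_u$, or give up at cost $1$. Costs are positive and giving up is always possible, so there is an optimal deterministic stationary rule. The *return plan to $z$* follows this rule and stops at $z$ or on giving up. It has quotas $N_u$ and no alarms.

### Decks

We regard outcomes as cards, with one pile per pair, as in the stack representation of Markov chains (Diaconis and Fulton 1991). Each familiar pair has a pile called its *reserve*.

Suppose each familiar $u$ also has a *deck* of $L_u$ cards. A plan or segment can be run on the decks by reading the next card of deck $u$ whenever it uses $u$. The *composition* $T$ lists the number $T_e$ of cards of each kind in each deck.

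Shuffle decks of composition $T$ uniformly. Let $\lambda_T$ and $\lambda'_T$ be the laws of the end states of the matching plan and the virtual segment on these decks. Fix a coupling of $\lambda_T$ and $\lambda'_T$ that minimizes the expected distance $d$. None of these objects depends on $p$.

**Algorithm 1: the policy $\pi'$**

Start with $h=(x_0)$. Play rounds until $h$ has $H$ steps, then report $h$. Let $x$ denote the last state of $h$.

*Direct round, if $u=(x,\pi(h))$ is unfamiliar.* Use $u$ once and append the transition to $h$. If $u$ has just become familiar, seed its reserve with $\theta/\delta$ independent draws from $\hat p_u$.

*Batch round, otherwise.* Abort if $J$ batch rounds have been played, or if some familiar $u$ has fewer than $L_u$ cards in reserve.

1. With probability $\theta$, make a *trip*. Execute a matching plan, put its outcomes on top of the reserves with the earliest on top, and execute the return plan to $x$.
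2. Execute a fresh matching plan, with counts $\Delta_u$ and end state $y$. Form deck $u$ from its $\Delta_u$ outcomes in order, followed by $L_u-\Delta_u$ cards taken from the top of the reserve. Let $T$ be the composition.
3. Draw $z$ from the coupling of $\lambda_T$ and $\lambda'_T$, given $y$. Draw a uniform shuffle of the decks and fresh random quotas, conditioned on the virtual segment ending in $z$. Put the cards that this segment does not read back on top of the reserves, in order.
4. Execute the return plan to $z$. Then append the virtual segment to $h$.

Abort whenever a return plan misses its target.

The algorithm executes at most $4J+D/\delta=O(B^{45}\ln H)$ plans, all with quotas at most $H$.

## Analysis of the Method

Fix the true model $p$. We first study an *ideal run*, which never aborts. It seeds each reserve with an infinite sequence of independent draws from $p_u$. If a return plan misses its target, the system is simply moved there. The *virtual record* consists of $h$, its division into rounds, and the quotas of its segments.

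A *reader* is a procedure with independent private randomness that reads outcomes of familiar pairs. It reads at most $\ell_u$ outcomes of $u$ and stops after the first rare transition, if not earlier. Matching plans and virtual segments are readers. Piles are *fresh* if their cards are independent with laws $p_u$.

### The Virtual History

**Lemma 3.** *In the ideal run, given the virtual record at the start of a round, the reserves are fresh. In a batch round, the decks of step 2 are fresh too, and the virtual segment and its quotas have their law under $p$. Hence the final $h$ is distributed as a run of $\pi$ in $p$.*

*Proof.* We use two facts.

First, suppose a reader takes outcomes from the real system and we put them on top of fresh piles. The resulting piles are fresh and independent of the reader's private randomness, and running the reader on them reproduces its run. Second, after a reader is run on fresh piles, the unread parts are fresh and independent of its run and private randomness.

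To see both, fix the private randomness. The top cards then determine how many are read, and each finite configuration has probability equal to the product of the $p_e$ over its cards.

Now use induction on rounds. Direct rounds preserve the claim. By the first fact, so does step 1. It also shows that the decks of step 2 are fresh and independent of the plan and of the remaining reserves. Given $T$, therefore, $y$ has law $\lambda_T$, and so $z$ has law $\lambda'_T$. Averaging over $z$ removes the conditioning in step 3. The reshuffled decks are thus fresh and independent of the new quotas and the remaining reserves. The second fact completes the induction. □

Call $h$ *typical* if $N_u\,\mathrm{KL}(\hat p_u\|p_u)\le12B$ whenever $N_u\ge1$.

Let $\hat q_N$ be the empirical law of $N$ independent draws from a distribution $q$ on $X$. Agrawal (2020) proved that $E\exp(t\,\mathrm{KL}(\hat q_N\|q))\le(1-t/N)^{-(|X|-1)}$ for $0\le t<N$. The sequence $\hat q_N$ is a reverse martingale and KL is convex. Doob's inequality with $t=N_0/2$ therefore gives
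$$P\big(\mathrm{KL}(\hat q_N\|q)>6B/N_0\text{ for some }N\ge N_0\big)\le2^{|X|}e^{-3B}\le\zeta.\tag{1}$$

We will repeatedly use $\sum(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}(q\|q')$ and $q'\le2q+2(\sqrt q-\sqrt{q'})^2$. For typical $h$ they give
$$p_eN_u\le2N_e+24B.\tag{2}$$

### One Batch Round

Throughout this subsection $h$ is typical.

**Lemma 4.** *Run a reader so that each outcome of a pair $v$ has a conditional law $\tilde p_v$, which may depend on the past, with $\mathrm{KL}(\tilde p_v\|p_v)\le6B^{10}/N_v$. Its number $\Delta_u$ of reads of $u$ satisfies*
$$|\tilde E\Delta_u-E_p\Delta_u|\le\eta E_p\Delta_u+O(\zeta\ell_u).$$

*Proof.* Put $s=3B^{10}$. By typicality, a transition $e$ of $v$ that is not rare has $p_e\ge B^{30}/(4N_v)$. Hence $\tilde p_e/p_e=1+O(1/s)$, and the sum of $(\tilde p_e-p_e)^2/p_e$ over these transitions is $O(B^{10}/N_v)$. The rare transitions of $v$ have total probability $O(B^{31}/N_v)$ under $p$ by (2), and therefore also under $\tilde p$. For $t\in\{s+1,-s\}$, Taylor's formula gives
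$$\sum_{e\text{ not rare}}p_e(\tilde p_e/p_e)^t\le1+O\big(sB^{31}/N_v+s^2B^{10}/N_v\big)=1+O(B^{41}/N_v).$$
Since $\ell_v\le7B^{-42}N_v$ and $D\le B$, the product of these bounds along any run is $O(1)$.

Let $Z$ be the likelihood ratio of $\tilde p$ to $p$ just before the $i$th read of $u$. On the event $\Delta_u\ge i$, no rare transition has occurred by then. The $t$th power of the running ratio, divided by the running product of the bounds and set to zero after a rare transition, is a supermartingale under $p$. Thus $E_p[Z^t;\Delta_u\ge i]=O(1)$.

We have $\tilde P(\Delta_u\ge i)=E_p[Z;\Delta_u\ge i]$. Also
$$|Z-1|\le\eta+(1+\eta)^{-s}(Z^{s+1}+Z^{-s}),\qquad(1+\eta)^{-s}\le\zeta.$$
Summing over $i\le\ell_u$ proves the lemma. □

Put $a_u=E_p\Delta'_u$ and $c(h)=\sum_ep_ea_u\,\mathrm{len}(e)$, where $e=(u,x')$ ranges over the transitions of familiar pairs.

**Lemma 5.** *Given the virtual record at the start of a batch round of the ideal run,*
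$$|E_p\Delta_u-a_u|=O(\eta a_u+\zeta N_u),\tag{3}$$
$$E\,d(x,y)=O(c(h)+B^3\zeta),\qquad E\,d(y,z)=O(\eta\,c(h)+B^3\zeta).\tag{4}$$

*Proof.* Apply Lemma 4 to both readers with $\tilde p=\hat p$. With Lemma 2 this gives (3).

By (2), $\sum_ep_eN_u\,\mathrm{len}(e)=O(B^3)$. The first bound in (4) then follows from $d(x,y)\le\sum_e\Delta_e\,\mathrm{len}(e)$ and $E_p\Delta_e=p_eE_p\Delta_u$.

For the second, fix $u$. Let $\phi(T)$ and $\phi'(T)$ be the expected numbers of reads of $u$ by the two readers on shuffled decks of composition $T$. Let $T^-$ be the composition of fresh decks in which deck $u$ is one card short.

Given $T^-$, the next card of deck $v$ has the empirical law of its unread cards. At least $L_v-\ell_v\ge\eta N_v$ cards are unread before each read. Apply (1) to each deck, counting from the bottom. Except with probability $D\zeta$, all these empirical laws satisfy the hypothesis of Lemma 4. Draw from $p$ from the first violation onwards. This changes the expected count by at most $\ell_u$ times the conditional probability of a violation. Since $D\ell_u\le N_u$, Lemma 4 and (3) give
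$$E|\phi(T^-)-\phi'(T^-)|=O(\eta a_u+\zeta N_u).\tag{5}$$

Now let $e=(u,x')$. The event $\Delta_u\ge i$ depends on deck $u$ only through its first $i-1$ cards. Given that card $i$ is $x'$, the other cards form a uniform shuffle of composition $T-e$. Summing over $i$ gives the exact identity
$$E[\Delta_e\mid T]=\frac{T_e}{L_u}\,\phi(T-e),$$
and the same holds for $\Delta'_e$ and $\phi'$. The multinomial formula gives $P(T=t)\,t_e/L_u=p_eP(T^-=t-e)$. Therefore
$$E\big|E[\Delta_e-\Delta'_e\mid T]\big|=p_e\,E|\phi(T^-)-\phi'(T^-)|.\tag{6}$$

For any function $F$ on $X$, the change in $F$ along a run is the sum of its changes over the transitions. If $F$ is 1-Lipschitz for $d$, this gives
$$\big|E[F(y)-F(z)\mid T]\big|\le\sum_e\mathrm{len}(e)\,\big|E[\Delta_e-\Delta'_e\mid T]\big|.$$
By Kantorovich duality, the right side bounds $E[d(y,z)\mid T]$ under the optimal coupling. Now use (5) and (6). □

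The factor $p_e$ in (6) is what handles irreversible events. Even a transition never seen before is taken by the two runs with nearly the same conditional probability.

Define the *penalty* of a return plan to be $1$ if it misses its target. Otherwise it is $\min\{1,\sum_un_u/N_u\}$, where $n_u$ counts the plan's uses of $u$. The next proof adapts the classical bound on commute times by electrical resistance (Chandra et al. 1996).

**Lemma 6.** *Under $p$, the return plan to $z$ started at $y$ has expected penalty $O(B^2)\,(d(y,z)+B\zeta)$.*

*Proof.* Let $g:X\to[0,1]$ be the optimal cost under $\hat p$, so that $g(z)=0$. For every pair $u$, with state $v$, Bellman's inequality gives
$$\sum_{x'}N_{(u,x')}\big(g(x')-g(v)\big)\ge-1.\tag{7}$$

Put $\bar g=\min(g,g(y))$ and $\psi(t)=\int_0^t\min(t',g(y))\,dt'$. The function $\psi$ is convex with a 1-Lipschitz derivative. Every transition from $v$ to $x'$ therefore satisfies
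$$\tfrac12\big(\bar g(x')-\bar g(v)\big)^2\le\psi(g(x'))-\psi(g(v))-\bar g(v)\big(g(x')-g(v)\big).$$
Sum this along $h$. The $\psi$ terms telescope to at most $g(y)$. By (7), the last terms contribute at most $Dg(y)$. Writing $\nabla_e\bar g$ for the change across $e$, we obtain
$$\sum_eN_e(\nabla_e\bar g)^2\le2(D+1)g(y).$$

If $d(y,z)<1$, a simple shortest path from $y$ to $z$ has $N_e\ge1$ on every edge, and $\sum1/N_e\le2d(y,z)+B\zeta$ along it. Cauchy–Schwarz on this path gives
$$g(y)^2\le\big(2d(y,z)+B\zeta\big)\cdot2(D+1)g(y).$$
Thus $g(y)=O(B)(d(y,z)+B\zeta)$. This also holds when $d(y,z)=1$.

Let $\hat P$ and $P$ be the laws of the plan's run under $\hat p$ and $p$. Under $\hat P$, both the penalty and $\sum_un_u/N_u$ have mean at most $g(y)$, because giving up or exhausting a quota costs at least $1$. The chain rule and typicality give $\mathrm{KL}(\hat P\|P)\le12Bg(y)$. The penalty lies in $[0,1]$, so its mean under $P$ is at most $2g(y)+24Bg(y)$. □

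### Proof of Theorem 1

We show that each of four events in the ideal run fails with probability $O(1/B)$.

*(a) Every prefix of the final history is typical.* By Lemma 3, the outcomes of each pair in $h$ can be represented as an initial part of an independent sequence. Apply (1) to every pair with $N_0=1,2,4,\dots$. The failure probability is at most $D(1+\log_2H)\zeta$.

*(b) There are at most $J$ batch rounds.* Call a batch round *long* if every quota of its virtual segment is at least $m_u/2D$. Given the virtual record, this has probability at least $1/2$.

At most $D/\delta$ segments end before an unfamiliar pair, at most $|X|DB^{30}$ end in a rare transition, and at most one ends at the horizon. Any other long round multiplies some $N_u$ by at least $1+\delta/2D$, which can happen at most $4D^2\ln H/\delta$ times. So there are at most $J/4$ long rounds. Comparison with a binomial variable and Chebyshev's inequality bound the failure probability by $4/J$.

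In (c) and (d), sums run over those of the first $J$ batch rounds that start from a typical history.

*(c) The penalties sum to at most $1/B$.* By Lemmas 5 and 6, the conditional expected penalty of a round, including its possible trip, is $O(B^2\theta\,c(h)+B^5\zeta)$. Moreover,
$$E\sum c(h)=E\sum\sum_ep_e\Delta'_u\,\mathrm{len}(e).$$

Fix $e$ and follow $t=p_eN_u$, which a round increases by $p_e\Delta'_u\le t$. By (2), $\mathrm{len}(e)=O(B)/(t+1)$, and $\mathrm{len}(e)=0$ unless $t=O(1/\zeta)$. Comparison with $\int dt/(t+1)$ shows that $e$ contributes $O(B\ln(1/\zeta))=O(B^2)$ over all rounds.

There are at most $B^2$ transitions. The expected total penalty is thus $O(B^6\theta+JB^5\zeta)=O(B^{-2})$, and Markov's inequality applies.

*(d) The counts stay close to their conditional means.* Let $\xi_j\in[0,\ell]$ be adapted, with conditional means $\bar\xi_j$. The conditional mean of $\exp(\pm\eta\xi_j/\ell)$ is at most $\exp((\pm\eta+\eta^2)\bar\xi_j/\ell)$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-2\zeta$ all partial sums satisfy
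$$\Big|\sum(\xi_j-\bar\xi_j)\Big|\le\eta\sum\bar\xi_j+2B\ell/\eta.\tag{8}$$

For each pair $u$ and each integer $0\le b\le\lceil\log_2H\rceil$, restrict to the rounds that start with $1/\delta\le N_u\le2^b$. Take $\ell=7B\delta2^b$, so that $2B\ell/\eta\le\eta2^b$. Apply (8) to three sequences:

- $\Delta'_u$, with mean $a_u$ given the virtual record;
- $\Delta_u$, with mean $E_p\Delta_u$ given the whole past;
- the count $\Delta''_u$ of the trip's matching plan (zero without a trip), with mean $\theta E_p\Delta_u$ given the whole past.

Event (d) is that all these inequalities hold. It fails with probability $O(D\zeta\log H)$.

Now suppose (a)–(d) hold. Consider the end of any round and a familiar pair $u$, with current count $N_u$. Exactly $1/\delta$ of its virtual uses were direct, so $\sum\Delta'_u=N_u-1/\delta$. Choose $b$ with $N_u\le2^b<2N_u$. Then (8), (3) and $J\zeta\le\eta$ give
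$$\sum\Delta_u=N_u-1/\delta+O(\eta N_u),\qquad\sum\Delta''_u=\theta(N_u-1/\delta)+O(\eta N_u).$$
A reserve seeded with only $\theta/\delta$ cards would now hold
$$\theta/\delta+\sum\Delta''_u+\sum\Delta_u-\sum\Delta'_u=\theta N_u+O(\eta N_u)\ge L_u$$
cards. Hence only the first $\theta/\delta$ seed cards are ever touched, and no reserve would run short.

By (c), every return plan reaches its target. Together the return plans use each pair at most $N_u/B$ times, where $N_u$ is now the final count. With (b), no condition for aborting arises. The system ends in the last state of $h$, and every pair, familiar or not, has been used $(1+O(1/B))N_u$ times.

It remains to replace the ideal seeds by those of Algorithm 1. When $u$ becomes familiar we have $N_u=1/\delta$. If $h$ is typical, Pinsker's inequality bounds the total variation distance between $\theta/\delta$ draws from $\hat p_u$ and from $p_u$ by $\sqrt{6B\theta}$. Couple each seed maximally when it is drawn, and share all other randomness while the two runs agree. This adds at most $D\sqrt{6B\theta}=O(1/B)$ to the failure probability.

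Thus, with probability $1-O(1/B)$, Algorithm 1 agrees with the ideal run and (a)–(d) hold. By Lemma 3 the ideal $h$ is a run of $\pi$. Since $B\ge C_0/\varepsilon$, a large enough $C_0$ gives all three conclusions. □

## Discussion

In a finite, fully observed system with fixed dynamics, simple rules and occasional reviews can reproduce both what a policy achieves and what it learns. This requires no list of models, no resets and no assumption that mistakes can be undone. At inverse-polynomial precision, replacing the list by Dirichlet priors and allowing exponentially long horizons keeps planning within PSPACE.

The results have limits. The imitation runs for $(1\pm\varepsilon)H$ steps rather than exactly $H$. Its error is too coarse to recover $\sqrt H$ regret bounds. We make no claim about the running time of Algorithm 1, and Theorem 2 is not a practical solver.

Two questions remain open. The exponent 45 was chosen to keep the proof simple, and the true dependence on $D$ and $\varepsilon$ may be much closer to the lower bound. We also do not know whether the $\log\log H$ factors can be removed.
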